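# DISCRETIZING FISHER INFORMATION ON A CUBE: EIGENVALUE PROBLEMS VERSUS SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing Fisher information under linear constraints is dual to optimizing the lowest Neumann eigenvalue of a Schrödinger operator. We ask how accurately matrices of size $N$ can represent this eigenvalue on the $n$-dimensional cube, uniformly in the number of constraints and over potentials whose even extensions have $s-1$ bounded derivatives. No affine symmetric eigenvalue problem improves on the finite element rate $N^{-2s/n}$. Semidefinite programs with auxiliary variables attain $N^{-4s/n}$, and nothing better, if $(s-1)n<4s(s+1)$, and in particular if $n\le 23$. This doubling of the exponent is impossible if $(s-1)n>12s(s+1)$.

**Key words.** Fisher information, eigenvalue optimization, semidefinite programming, extension complexity, finite elements, lower bounds

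**AMS subject classifications.** Primary, 90C22; Secondary, 65N25, 41A46

## 1. Introduction.

This paper is about the limits of the eigenvalue approach to reconstruction with Fisher information. A probability density $u$ on $\Omega=(0,1)^n$ is to be recovered from exact or noisy values $b_k$ of the moments $\int a_ku\,dx$, $k=1,\dots,m$, by minimizing

$$\mathcal I(u)=\int_\Omega\frac{|\nabla u|^2}{u}\,dx .$$

Noll [14], building on [1], showed that the dual problem is governed by the lowest Neumann eigenvalue of $-\Delta+V$,

$$E(V)=\min_{\|v\|_2=1}\int_\Omega\big(|\nabla v|^2+Vv^2\big)=\min_{u\ge0,\ \int u=1}\Big(\tfrac14\mathcal I(u)+\int_\Omega Vu\Big).\tag{1.1}$$

For exact data one maximizes $E(V)+\sum\lambda_kb_k$ over $V=-\sum\lambda_ka_k$. The reconstruction is the square $u_V$ of the ground state. Finite elements of degree $s$ and mesh $h$ turn this into an eigenvalue problem of size $N\asymp h^{-n}$, and hence into a semidefinite program. By [14, Thm. 4.2], the error is $O(h^{2s})$ for the objective and $O(h^s)$ in $W^{1,1}$ for the density.

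Can other matrices of the same size do better? For fixed weights they can. The ground state is analytic in $\lambda$, so reduced bases converge faster than any power of $N$, with constants depending on $m$; cf. [4, 16]. In image restoration, however, $m$ is the number of pixels, and one needs bounds independent of $m$.

We therefore fix an integer $s\ge1$ and a number $R_0>0$. Let $\mathcal V$ be the set of potentials whose even $2$-periodic extension has all weak derivatives of order at most $s-1$ bounded by $R_0$. This is the order of smoothness behind the rate $h^{2s}$; see [14, Prop. 2.2].

Let $\mathcal W\subset L^\infty(\Omega)$ be a finite-dimensional space, the span of the weights. An *eigenvalue model* and a *semidefinite model* of size $N$ on $\mathcal W$ are functions of the respective forms

$$\tilde E(V)=\lambda_{\min}(\mathcal A(V)),\qquad \tilde E(V)=\sup_y\{\ell(V,y):\mathcal A(V,y)\succeq0\}.\tag{1.2}$$

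Here $\ell$ and $\mathcal A$ are arbitrary affine maps, $\mathcal A$ takes values in the real symmetric $N\times N$ matrices, and $y$ has any finite length. The first class is contained in the second. It includes finite elements, symmetric finite differences, reduced bases, and fitted pencils of the kind used in [5]. For each class put

$$\epsilon_N=\sup_{\mathcal W}\ \inf_{\tilde E}\ \sup_{V\in\mathcal V\cap\mathcal W}|\tilde E(V)-E(V)|.$$

A model recovers the density belonging to $V$ as a supergradient, that is, as a function $\tilde u_V$ with

$$\tilde E(V')\le\tilde E(V)+\int(V'-V)\tilde u_V\qquad(V'\in\mathcal W).\tag{1.3}$$

Define $\delta_N$ like $\epsilon_N$, but with the error $\|\tilde u_V-u_V\|_{W^{1,1}}$. The infimum now runs over models finite on $\mathcal V\cap\mathcal W$ and over all choices satisfying (1.3).

Our main results, Theorems 3.3 and 5.4, are

$$\epsilon_N^{\rm eig}\asymp N^{-2s/n},\qquad\delta_N^{\rm eig}\asymp N^{-s/n}\qquad\text{for all }n,s,$$

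$$\epsilon_N^{\rm sdp}\asymp N^{-4s/n},\qquad\delta_N^{\rm sdp}\asymp N^{-2s/n}\qquad\text{if }(s-1)n<4s(s+1).$$

Thus, uniformly in $m$, the rates of [14] are the best possible for eigenvalue optimization, while semidefinite programming exactly doubles both exponents. The last condition holds for every $s$ if $n\le23$, and for every $n$ if $s=1$. Some condition of this form is necessary: by Theorem 6.2 the rate $N^{-4s/n}$ is unattainable when $(s-1)n>12s(s+1)$. We do not settle the range in between.

The classical optimality theory of finite elements rests on $n$-widths [15]. It bounds the error of a trial space of dimension $N$, whereas a pencil need not come from a trial space and can involve about $N^2/2$ functionals of $V$.

The closest results on matrix size that we know concern exact descriptions of the Euclidean ball in $\mathbb R^d$. Following Kummer [11], Li and Shu [12] proved that the least size is $d$ without auxiliary variables and $\lceil2\sqrt{d-1}\rceil$ with them. We need a version of the first bound that survives approximation, and obtain it by the net argument of Figiel, Lindenstrauss, and Milman [7]. The main work is to achieve the square root saving for a functional that is not quadratic. For this we use the factorization principle of Gouveia, Parrilo, and Thomas [9]. Certifying tangent inequalities by sums of squares also underlies the representations of Helton and Nie [10].

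Section 2 collects facts on ground states, and section 3 proves the lower bounds. Sections 4 and 5 contain the construction. Section 6 treats high dimensions.

We write $\|\cdot\|$ for the $H^1(\Omega)$ norm, $\|\cdot\|_p$ for the $L^p$ norm, and $|\cdot|$ for Euclidean and Frobenius norms. Constants may depend on $n,s,R_0$ and on the exponents $\theta,p$ fixed in section 5, but never on $N$, $h$, or $\mathcal W$.

The following known example is the starting point of the construction.

*Example 1.1 (cf. [18, 12]).* Arrange $z\in\mathbb R^{N^2}$ as an $N\times N$ matrix $M(z)$. Taking a Schur complement gives

$$|z|^2=\min\Big\{\operatorname{tr}Y:\begin{pmatrix}I&M(z)\\M(z)^T&Y\end{pmatrix}\succeq0\Big\}.$$

So a convex quadratic function on a mesh $h^2$ needs only size $O(h^{-n})$. The difficulty with $\mathcal I$ is its denominator, which varies on the fine mesh too. □

## 2. Ground states and test potentials.

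For $V\in\mathcal V$ we have $|E(V)|\le R_0$. The positive normalized ground state $v_V$ extends evenly to a solution on the torus. Harnack's inequality and interior $L^p$ estimates [8] give, uniformly on $\mathcal V$,

$$v_V,\ u_V\ge c>0,\qquad\|v_V\|_{W^{s+1,p}}+\|u_V\|_{W^{s+1,p}}\le C_p\quad(1<p<\infty).\tag{2.1}$$

If $\|v\|_2=1$ and $\int vv_V\ge0$, integration by parts and Poincaré's inequality then yield

$$\int\big(|\nabla v|^2+Vv^2\big)-E(V)=\int u_V|\nabla(v/v_V)|^2\asymp\|v-v_V\|^2.\tag{2.2}$$

Let $S_h$ be the space of $C^s$ tensor product splines of coordinate degree $s+1$ on the uniform mesh $h$. Quasi-interpolation [6] provides $J_hu\in S_h$ with

$$\|u-J_hu\|_{W^{j,p}}\le Ch^{s+1-j}\|u\|_{W^{s+1,p}},\qquad0\le j\le s+1.\tag{2.3}$$

By (2.1)–(2.3), the Rayleigh–Ritz method on $S_h$ has eigenvalue error $O(h^{2s})$ and $H^1$ eigenfunction error $O(h^s)$. The squared eigenfunction satisfies (1.3). Hence the classical estimates hold uniformly:

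$$\epsilon_N^{\rm eig}\le CN^{-2s/n},\qquad\delta_N^{\rm eig}\le CN^{-s/n}.\tag{2.4}$$

All our lower bounds use one family of potentials. Fix $\phi\in C_c^\infty(\Omega)$ with

$$\int\phi=0,\qquad\int\phi|\nabla\phi|^2>0,\qquad\Delta\phi\in\mathcal V.$$

For instance, take a small multiple of a very narrow positive bump minus a disjoint wide bump of the same mass. For an integer $k$ put $d=k^n$, and for $\xi\in[-1,1]^d$ put

$$\Phi_\xi(x)=k^{-s-1}\sum_{j\in\{0,\dots,k-1\}^n}\xi_j\,\phi(kx-j),\qquad V_\xi=\Delta\Phi_\xi\in\mathcal V.$$

The $V_\xi$ span a space $\mathcal W_k$ generated by $d$ translates of one mask.

**LEMMA 2.1.** *There are numbers $\kappa\asymp k^{-2s}$ and $\eta\asymp k^{-s-1}$ such that, uniformly in $\xi$,*

$$-E(V_\xi)=\frac\kappa d\sum_j(\xi_j^2+\eta\xi_j^3)+O(k^{-4s}).$$

*Proof.* Write $\Phi=\Phi_\xi$ and $q=|\nabla\Phi|^2$. Let $\nu$ be the probability measure proportional to $e^{2\Phi}dx$. Substituting a multiple of $e^\Phi f$ for $v$ in (1.1) and integrating by parts gives

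$$E(V_\xi)=\min\Big\{\int(|\nabla f|^2-qf^2)\,d\nu:\int f^2d\nu=1\Big\}.$$

The choice $f=1$ shows that $E\le-\bar q$, where $\bar q=\int q\,d\nu$.

Conversely, let an admissible $f$ have variance $t^2\le1$ under $\nu$. Then $\int|\nabla f|^2d\nu\ge ct^2$. Splitting off the mean of $f$ gives $\int(q-\bar q)f^2d\nu\le3\|q\|_\infty t$. Therefore $E\ge-\bar q-C\|q\|_\infty^2$.

Now $\|q\|_\infty=O(k^{-2s})$, $\|\Phi\|_\infty=O(k^{-s-1})$, and $\int\Phi=0$. Hence

$$-E(V_\xi)=\int|\nabla\Phi|^2+2\int\Phi|\nabla\Phi|^2+O(k^{-4s}).$$

This is the claim, with $\kappa=k^{-2s}\int|\nabla\phi|^2$ and $\kappa\eta=2k^{-3s-1}\int\phi|\nabla\phi|^2$. □

## 3. Lower bounds.

In this section only the quadratic term of Lemma 2.1 is needed.

**LEMMA 3.1.** *Let $64$ divide $d$, and let $g(\xi)=\lambda_{\max}(A_0+A(\xi))$, with $A$ linear and all matrices symmetric of size $N$. If $|g(\xi)-|\xi|^2/d|\le1/256$ on $[-1,1]^d$, then $d\le24000N$.*

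*Proof.* The hypothesis at $\xi=0$ gives $P:=\frac5{256}I-A_0\succeq\frac1{64}I$. Put $B(\xi)=P^{-1/2}A(\xi)P^{-1/2}$. The hypothesis at $\pm\xi$ shows that

$$\|B(\xi)\|_{\rm op}\le1\qquad\text{if }\xi\in[-1,1]^d,\ |\xi|^2\le d/64.\tag{3.1}$$

For $\sigma\in\{-1,1\}^d$ we have $g(\sigma/8)\ge3/256$. So some unit vector $z$ satisfies

$$z^TA(\sigma/8)z\ge z^TPz-\tfrac1{128}\ge\tfrac12z^TPz,$$

and $\|B(\sigma)\|_{\rm op}\ge4$. Take a $\frac14$-net of the unit sphere with at most $9^N$ points. For every $\sigma$, some $z$ in the net then has $|z^TB(\sigma)z|\ge2$.

Fix $z$ in the net and write $z^TB(\xi)z=\sum c_j\xi_j$. By (3.1), the $d/64$ largest of the $|c_j|$ have sum at most $1$. Each of the others is therefore at most $64/d$. For uniformly random $\sigma$, Hoeffding's inequality applied to these others gives

$$\mathbb P\big(|z^TB(\sigma)z|\ge2\big)\le2e^{-d/8192}.$$

Thus $1\le2\cdot9^Ne^{-d/8192}$, which implies the claim. □

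**LEMMA 3.2.** *If a function $g$ depends on $\xi$ through at most $d/2$ linear forms, then $|g(\xi)-|\xi|^2/d|\ge1/4$ somewhere on $[-1,1]^d$.*

*Proof.* Intersect the cube with the common kernel of the forms. A vertex $\xi$ of this polytope has at least $d/2$ coordinates equal to $\pm1$, and $g(\xi)=g(0)$. □

**THEOREM 3.3.** *For all $n,s\ge1$,*

$$\epsilon_N^{\rm eig}\asymp N^{-2s/n},\quad\delta_N^{\rm eig}\asymp N^{-s/n},\quad\epsilon_N^{\rm sdp}\ge cN^{-4s/n},\quad\delta_N^{\rm sdp}\ge cN^{-2s/n}.$$

*The lower bounds hold already with $O(N)$ weights for eigenvalue models, and with $O(N^2)$ weights for semidefinite models.*

*Proof.* The upper bounds are (2.4). Given a model on $\mathcal W_k$, put $g(\xi)=-\tilde E(V_\xi)/\kappa$. By Lemma 2.1, $-E(V_\xi)/\kappa$ is within $1/512$ of $|\xi|^2/d$ once $k$ exceeds a constant.

For an eigenvalue model choose such a $k\asymp N^{1/n}$, divisible by $64$, with $d>24000N$, and apply Lemma 3.1. A semidefinite model depends on $V$ only through $\ell(V,0)$ and $\mathcal A(V,0)$, hence through $N(N+1)/2+1$ linear forms. In this case choose $k\asymp N^{2/n}$ with $d\ge N(N+1)+2$, and apply Lemma 3.2. In both cases

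$$\sup_\xi|\tilde E(V_\xi)-E(V_\xi)|\ge ck^{-2s}.\tag{3.2}$$

Now suppose that the supergradients have $W^{1,1}$ error at most $\delta$. The function $u_V$ is a supergradient of $E$, and $E(0)=0$. Integrating along the segment from $0$ to $V_\xi$ gives

$$|\tilde E(V_\xi)-\tilde E(0)-E(V_\xi)|=\Big|\int_0^1\!\!\int_\Omega\nabla\Phi_\xi\cdot\nabla(\tilde u_{tV_\xi}-u_{tV_\xi})\,dx\,dt\Big|\le Ck^{-s}\delta.$$

Since $\tilde E-\tilde E(0)$ is a model of the same kind and size, (3.2) implies $\delta\ge ck^{-s}$. □

*Remarks.* 1) If $\mathcal A$ is block diagonal with blocks of size at most $b$, the same count gives an error of at least $c(Nb)^{-2s/n}$. Any improvement on the finite element rate therefore needs both auxiliary variables and large blocks.

2) The lower bounds also hold for the cosine weights of spectrum estimation, if enough of them are taken. Indeed, the Fejér means of $V_\xi$ stay in $\mathcal V$ and converge uniformly, and $E$ is Lipschitz in the supremum norm.

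## 4. Factorizing Bregman distances.

Throughout this section $S$ is a Euclidean space of dimension $O(N^2)$, with norm $\|\cdot\|$, and $X\subset S$ is nonempty. We consider kernels, meaning functions of $(u,w)\in X\times X$, and abbreviate $e=u-w$. All objects may depend on $N$, with uniform implied constants.

Write $K\sqsubseteq K'$ if

$$K'(u,w)-K(u,w)=\operatorname{tr}\big(A(u)B(w)\big)$$

with positive semidefinite matrices $A(u),B(w)$ of size $O(N)$. By forming direct sums, a bounded number of such inequalities may be added or chained. They may also be multiplied by nonnegative numbers, and $u,w$ may be interchanged.

Call a matrix-valued kernel *separated* if it equals $A(u)B(w)$, in this order, for matrices with $O(N)$ rows and columns. A sum of boundedly many separated kernels is separated, by concatenating the factors. In particular $M(e)=M(u)I-IM(w)$ is separated for every linear map $M$ into matrices with $O(N)$ rows and columns. The property is preserved under multiplication on the left by such a matrix depending on $u$, and on the right by one depending on $w$.

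**LEMMA 4.1.** *Let the index $i$ take $O(N)$ values.*

1. *If $R,R'$ are separated, of the same format, and $t>0$, then $0\sqsubseteq|R|^2$ and $\pm2\langle R,R'\rangle\sqsubseteq t|R|^2+t^{-1}|R'|^2$.*
2. *If $q\le q'$ are quadratic forms on $S$, then $q(e)\sqsubseteq q'(e)$.*
3. *Let $q_i\ge0$ be quadratic forms of rank $O(N)$. Let $\gamma_i\le\gamma_i'$ be functions that all depend on $u$ alone, or all on $w$ alone. Then $\sum\gamma_iq_i(e)\sqsubseteq\sum\gamma_i'q_i(e)$.*
4. *If $a_i,b_i$ are linear forms and $|f_i|,|g_i|\le1$, then*
$$\pm2\sum f_i(u)g_i(w)a_i(e)b_i(e)\sqsubseteq\sum\big(a_i(e)^2+b_i(e)^2\big).$$
5. *If $P$ is a linear map of rank $O(N)$ and each $q_w$ is a nonnegative quadratic form on its range, then $0\sqsubseteq q_w(Pe)$.*

*Proof.* For item 1, use $|AB|^2=\operatorname{tr}(A^TA\,BB^T)$, and apply this to $t^{1/2}R\mp t^{-1/2}R'$.

For item 2, write $q'-q$ as a sum of $O(N^2)$ squares of linear forms and arrange these forms in a square matrix.

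For item 3 we may assume dependence on $u$. Choose $M(e)$ whose $i$th row has squared norm $q_i(e)$, and multiply it on the left by $\operatorname{diag}((\gamma_i'-\gamma_i)^{1/2})$.

For item 4, apply items 1 and 3 to $R=\operatorname{diag}(f_i(u))\operatorname{diag}(a_i(e))$ and $R'=\operatorname{diag}(b_i(e))\operatorname{diag}(g_i(w))$.

For item 5, write $q_w(Pe)=|(Pe)^TB(w)|^2$ in coordinates on the range. □

The next lemma accommodates $NT$ variable coefficients in size $O(N)$, at the price of a factor $\sqrt T$. Its indexing is an elementary relative of Strassen's embedding of independent products in one matrix product [17].

**LEMMA 4.2.** *Let $T$ divide $N$, with $T^2\le N$. Let $Q$ take $N$ values and $k$ take $O(T)$ values. Let $a_{Qk},b_{Qk}$ be linear forms and $|f_Q|,|g_{Qk}|\le1$. Then*

$$\pm2\sum_{Q,k}f_Q(u)g_{Qk}(w)a_{Qk}(e)b_{Qk}(e)\sqsubseteq\sqrt T\sum_{Q,k}\big(a_{Qk}(e)^2+b_{Qk}(e)^2\big).$$

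*The same holds with $g_{Qk}(u)$ in place of $g_{Qk}(w)$.*

*Proof.* Write $Q=(i,j)$ with $1\le i\le N/T$ and $1\le j\le T$. Define matrices with $N$ rows $(i,j)$ and $O(T^2)$ columns $(l,k)$, $1\le l\le T$, by

$$R_{(i,j),(l,k)}=\delta_{jl}f_{ij}(u)a_{ijk}(e),\qquad R'_{(i,j),(l,k)}=b_{ijk}(e)g_{ilk}(w).$$

The matrix $R$ is separated. So is $R'$, because $b_{ijk}(w)g_{ilk}(w)$ depends on $w$ alone, while

$$b_{ijk}(u)g_{ilk}(w)=\sum_{(i',k')}\big[\delta_{ii'}b_{ijk'}(u)\big]\big[\delta_{kk'}g_{i'lk}(w)\big]$$

is a matrix product with inner dimension $O(N)$.

The sum to be estimated is $\langle R,R'\rangle$. Item 3 of Lemma 4.1 gives $|R|^2\sqsubseteq\sum a_{ijk}(e)^2$ and

$$|R'|^2=\sum_{(i,k)}\Big(\sum_lg_{ilk}(w)^2\Big)\sum_jb_{ijk}(e)^2\sqsubseteq T\sum b_{ijk}(e)^2.$$

Now use item 1 with $t=\sqrt T$. For the last assertion, absorb $f_Q(u)$ into $g_{Qk}(u)$ and interchange $u$ and $w$. □

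For a function $F$ differentiable near $X$, denote its Bregman distance by

$$D_F(u,w)=F(u)-F(w)-F'(w)(u-w).$$

We pass from a factorization to a program as in [9].

**LEMMA 4.3.** *Suppose that $\mu\|e\|^2\sqsubseteq D_F$ with $\mu>0$. Then there is a function $\tilde F:S\to\mathbb R\cup\{+\infty\}$, equal to $F$ on $X$ and to $+\infty$ off the affine hull of $X$, such that*

$$\tilde F(u)\ge F(w)+F'(w)(u-w)+\mu\|u-w\|^2\qquad(u\in S,\ w\in X).\tag{4.1}$$

*Moreover, $\tilde F(u)$ is the infimum of a linear function of auxiliary variables, subject to equations and one matrix inequality of size $O(N)$, all affine jointly in $u$ and these variables.*

*Proof.* Put $F^\flat=F-\mu\|\cdot\|^2$, so that $D_{F^\flat}=\operatorname{tr}(A(u)B(w))$ with $A,B\succeq0$. Let $\mathcal L$ be the affine hull of the points $(u,F^\flat(u),A(u))$, $u\in X$, and set

$$\tilde F(u)=\mu\|u\|^2+\inf\{t:(u,t,Z)\in\mathcal L,\ Z\succeq0\}.$$

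For fixed $w\in X$, the affine identity

$$t-F^\flat(w)-(F^\flat)'(w)(u-w)=\operatorname{tr}(ZB(w))$$

holds at the generating points, hence on $\mathcal L$. Its right side is nonnegative when $Z\succeq0$, which proves (4.1). The generating points are feasible, so (4.1) with $w=u$ gives $\tilde F=F$ on $X$. Finally, represent $\|u\|^2$ by Example 1.1. □

## 5. Doubling the rate.

We approximate $\mathcal I$ on three scales. Local polynomial parts of $u$ on a mesh $h$ enter to high order. What remains of $u$ enters quadratically on the mesh $h^2$, and cubically on an intermediate mesh.

Fix $\theta$ with

$$0\le\theta\le\frac{s-1}{2s},\qquad n\theta<2(s+1),\tag{5.1}$$

and put $\sigma=3s+1+2s\theta\le4s$. Fix $p>\max(n,4)$ so large that

$$\omega:=s+1-n/p-n\theta/2>0.$$

Let $1/h$ be a large power of $2$, and let $L$ be the largest power of $2$ not exceeding $h^{-\theta}$. In the construction we put $N=h^{-n}$ and $T=L^n$. Then $T$ divides $N$ and $T^2\le N$.

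Take $S=S_{h^2}$ with the $H^1$ norm, and

$$X=\Big\{u\in S:\int u=1,\ u\ge c_0,\ \|u\|_{W^{s+1,p}}\le C_0\Big\}.$$

By (2.1) and (2.3), we can choose $c_0,C_0>0$ so that, for small $h$, every $V\in\mathcal V$ admits

$$w_V\in X,\qquad\|w_V-u_V\|\le Ch^{2s}.\tag{5.2}$$

Indeed, correct the mass of $J_{h^2}u_V$ by adding a constant. The set $X$ is uniformly bounded in $W^{1,\infty}$.

Divide $\Omega$ into $N$ cubes $Q=x_Q+h\Omega$. For $u\in S$ let $u_Q$ be its mean on $Q$, and define $\hat u_Q\in S_h$ by

$$u(x_Q+hx)=u_Q+h\hat u_Q(x).$$

Split $\hat u_Q=\pi_Q+z_Q$, where $\pi_Q$ is the $L^2$ projection onto the polynomials of total degree at most $s$. Collect $u_Q$ and the coefficients of $\pi_Q$ in a vector $\alpha_Q$ of fixed length. Both $\alpha_Q$ and $z_Q$ are linear in $u$, and Poincaré's inequality gives

$$h^n\sum_Q\big(|\alpha_Q(e)|^2+\|z_Q(e)\|^2\big)\le C\|e\|^2\qquad(e\in S).\tag{5.3}$$

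For $u\in X$ the quantities $|\alpha_Q|$ and $\|\hat u_Q\|_{W^{1,\infty}}$ are bounded. Put $\tau_Q=\|z_Q\|_{W^{s+1,p}}$. Scaling, the Bramble–Hilbert lemma, and the Sobolev embedding give

$$h^n\sum_Q\tau_Q^p\le Ch^{sp},\qquad\|z_Q\|_{W^{1,\infty}}\le C\tau_Q\le Ch^{s-n/p}.\tag{5.4}$$

Expanding the denominator of $\mathcal I$ on each cube, we obtain

$$\mathcal I(u)=h^n\sum_Q\int_\Omega|\nabla\hat u_Q|^2\Bigg(\sum_{l=0}^{4s-1}\frac{(-h\hat u_Q)^l}{u_Q^{l+1}}+\frac{(h\hat u_Q)^{4s}}{u_Q^{4s}(u_Q+h\hat u_Q)}\Bigg).\tag{5.5}$$

The term $l=0$ is

$$F_0(u)=\sum_Qu_Q^{-1}\int_Q|\nabla u|^2.$$

In the terms $1\le l<4s$, substitute $\hat u_Q=\pi_Q+z_Q$ and multiply out. This produces a fixed finite list of terms $h^lH$, with

$$H(u)=h^n\sum_Qf(\alpha_Q)G(z_Q),\qquad G(z)=\int_\Omega\chi\,\partial^{(1)}z\cdots\partial^{(j)}z.\tag{5.6}$$

Here $f$ is a monomial in $1/u_Q$ and the coefficients of $\pi_Q$, and $\chi$ is a fixed polynomial. Each $\partial^{(i)}$ is the identity or a first-order partial derivative. We call $j\ge0$ the degree of the term.

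Let $\Pi$ be the $L^2$ projection onto discontinuous piecewise polynomials of total degree less than $s$ on the mesh $1/L$ of $\Omega$. It is uniformly bounded on $L^\infty$, and $\|g-\Pi g\|_2\le CL^{-s}\|g\|_{H^s}$. Define $F$ by making three changes in (5.5):

- omit the last fraction;
- omit all terms (5.6) of degree $j\ge4$;
- in the terms of degree $3$, replace each $\partial^{(i)}z$ by $\Pi\partial^{(i)}z$.

**LEMMA 5.1.** *For $w\in X$ and $e\in S$,*

$$|F(w)-\mathcal I(w)|\le Ch^\sigma,\qquad|(F'(w)-\mathcal I'(w))e|\le Ch^{2s}\|e\|.$$

*Proof.* The last fraction in (5.5) contributes $h^{4s}$ times an integrand that is bounded, together with its first derivatives in $(u_Q,\hat u_Q,\nabla\hat u_Q)$. By (5.3) it satisfies both estimates.

A term of degree at least $3$, modified or not, has derivative at most

$$Ch\cdot h^n\sum_Q\tau_Q^2\big(|\alpha_Q(e)|+\|z_Q(e)\|\big)\le Ch^{2s+1}\|e\|,$$

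by (5.3), (5.4), and $p>4$. A term of degree at least $4$ has value at most $Ch\cdot h^n\sum\tau_Q^4\le Ch^{4s+1}$.

It remains to compare the values of the cubic terms. Put $g_i=\partial^{(i)}z_Q$ and $r_i=g_i-\Pi g_i$, and expand $\int\chi\prod(g_i-r_i)$. A product containing two or three of the $r_i$ is $O(L^{-2s}\tau_Q^3)$. For a product containing just one, orthogonality gives

$$\Big|\int r_1\chi g_2g_3\Big|=\Big|\int r_1(I-\Pi)(\chi g_2g_3)\Big|\le CL^{-2s}\tau_Q^3,$$

since $W^{s,p}$ is an algebra. The total change is at most $Ch^{3s+1}L^{-2s}\le Ch^\sigma$. □

We next show that $F_0$ is strongly convex in the sense of $\sqsubseteq$, and that the other terms of $F$ are small in the same sense.

**LEMMA 5.2.** *For small $h$ we have $c\|e\|^2\sqsubseteq D_{F_0}$.*

*Proof.* a) Define a vector field $r$ on each $Q$ by

$$r=\nabla e-e_Q\nabla w/w_Q.$$

Direct calculation gives $D_{F_0}=\sum_Qu_Q^{-1}\int_Q|r|^2$.

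The space $\nabla S|_Q$ has dimension $O(N)$ and contains the constant fields. Choose an $L^2(Q)$-orthonormal basis of it whose first $n$ members are constant. Let $R$ and $R'$ be the matrices whose $Q$th rows are the coordinates of $r|_Q$ and of $e_Q\nabla w/w_Q$. Both are separated.

Choose $c_1>0$ with $u_Q^{-1}\ge c_1$ on $X$. Multiplying $R$ on the left by $\operatorname{diag}((u_Q^{-1}-c_1)^{1/2})$ gives a separated matrix, and so does deleting its first $n$ columns. Hence

$$c_1|R|^2\sqsubseteq D_{F_0},\qquad K_w(e):=h^n\sum_Q|r_Q|^2\sqsubseteq|R|^2,\tag{5.7}$$

where $r_Q$ is the mean of $r$ on $Q$.

Put $\Sigma(e)=h^n\sum e_Q^2$. Since $\int e=0$, Poincaré's inequality and items 1–3 of Lemma 4.1 give

$$c\|e\|^2\sqsubseteq\|\nabla e\|_2^2=|R+R'|^2\sqsubseteq2|R|^2+C\Sigma(e).\tag{5.8}$$

b) Let $S^0$ be the subspace of $S$ of functions with mean zero. We claim the ordinary inequality

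$$\Sigma(e)\le CK_w(e)+Ch^2\|e\|^2\qquad(w\in X,\ e\in S^0).\tag{5.9}$$

Solve $-\Delta\psi=e$ with Neumann conditions and put $\Theta=\nabla\psi/w$. A cosine expansion of $\psi$ and the bounds on $w$ show that $\|\Theta\|\le C\|e\|_2$. Integration by parts gives

$$\int e^2/w=\int(\nabla e-e\nabla w/w)\cdot\Theta.$$

The field in parentheses differs from $r$ by $O(h\|e\|)$ in $L^2$. Also $\|r\|_2\le C\|e\|$, and $\Theta$ differs from its cell means by $O(h\|\Theta\|)$ in $L^2$. Thus

$$\|e\|_2^2\le C\big(K_w(e)^{1/2}+h\|e\|\big)\|e\|_2.$$

As $\Sigma(e)\le\|e\|_2^2$, this proves (5.9).

c) The forms $\Sigma$ and $K_w$ depend on $e$ only through the $(n+1)N$ cell means of $e$ and $\nabla e$. Let $P$ be the orthogonal projection in $S^0$ whose kernel is the common kernel of these functionals. It has rank $O(N)$ and does not depend on $w$. Apply (5.9) to $Pe$, and then use items 5 and 2 of Lemma 4.1:

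$$\Sigma(e)\sqsubseteq CK_w(e)+Ch^2\|Pe\|^2\sqsubseteq CK_w(e)+Ch^2\|e\|^2.$$

With (5.7) and (5.8) this gives $(c-Ch^2)\|e\|^2\sqsubseteq CD_{F_0}$. □

**LEMMA 5.3.** *For each term $h^lH$ of $F-F_0$,*

$$\pm D_H\sqsubseteq C\big(1+\sqrt T\,h^{s-n/p}\big)\|e\|^2.$$

*Proof.* Suppressing $Q$, write $(\alpha,z)$ for the local variables of $u$ and $(\beta,\zeta)$ for those of $w$. Then

$$D_H=h^n\sum_Q\Big[D_f(\alpha,\beta)G(\zeta)+\big(f(\alpha)-f(\beta)\big)G'(\zeta)(z-\zeta)+f(\alpha)D_G(z,\zeta)\Big].\tag{5.10}$$

By (5.4), $G(\zeta)$ and the norm of $G'(\zeta)$ as a functional on $S_h$ are bounded. We treat the three sums in turn. Each estimate ends with (5.3) and item 2 of Lemma 4.1.

a) Both $D_f(\alpha,\beta)$ and $(f(\alpha)-f(\beta))^2$ are sums of boundedly many expressions

$$f_1(\alpha)f_2(\beta)(\alpha_i-\beta_i)(\alpha_j-\beta_j),$$

with $f_1,f_2$ bounded on the relevant range. This follows by induction on the factors of the monomial $f$, using the product rule in the form (5.10) and the identities

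$$\frac1a-\frac1b=-\frac{a-b}{ab},\qquad\frac1a-\frac1b+\frac{a-b}{b^2}=\frac{(a-b)^2}{ab^2}.$$

Item 4 of Lemma 4.1 now bounds the first sum in (5.10), with either sign, by $C\|e\|^2$.

b) Use orthonormal coordinates in $S_h$, which has dimension $O(N)$. Let $R$ have rows $h^{n/2}(z-\zeta)$, and let $R'$ have rows $h^{n/2}(f(\alpha)-f(\beta))G'(\zeta)$. Both are separated, and the second sum is $\langle R,R'\rangle$. We have $|R|^2\sqsubseteq C\|e\|^2$, and the argument of a) gives $|R'|^2\sqsubseteq C\|e\|^2$. Apply item 1.

c) The third sum vanishes in degrees $0$ and $1$. In degree $2$, write $G(z)=z\Gamma z^T$ with $\|\Gamma\|_{\rm op}\le C$. The sum is then $\langle\operatorname{diag}(f(\alpha))R,R\Gamma\rangle$, and items 1–3 bound it by $C\|e\|^2$.

In degree $3$, put $g_i[z]=\Pi\partial^{(i)}z$. On each of the $T$ subcubes use a Gauss rule of fixed order that is exact for $\chi g_1g_2g_3$ and for each $g_i^2$. This gives $O(T)$ nodes $x_k$ and weights $\rho_k>0$ with

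$$G(z)=\sum_k\rho_k\big(\chi g_1[z]g_2[z]g_3[z]\big)(x_k),\qquad\sum_k\rho_k\,g_i[z](x_k)^2\le\|z\|^2.$$

With $y=z-\zeta=z_Q(e)$ we get

$$D_G(z,\zeta)=\sum_k\rho_k\chi(x_k)\big(g_1[y]g_2[y]g_3[z]+g_1[y]g_2[\zeta]g_3[y]+g_1[\zeta]g_2[y]g_3[y]\big)(x_k).$$

Apply Lemma 4.2 to each of the three products. The linear forms are the two factors containing $y$, each multiplied by $(h^n\rho_k)^{1/2}$. The remaining factor depends on $u$ alone or on $w$ alone, and is $O(h^{s-n/p})$ by (5.4). The resulting bound is $C\sqrt T\,h^{s-n/p}\|e\|^2$. □

**THEOREM 5.4.** *Let $\theta$ satisfy (5.1), and let $\sigma=3s+1+2s\theta$. Then*

$$\epsilon_N^{\rm sdp}\le CN^{-\sigma/n},\qquad\delta_N^{\rm sdp}\le CN^{-\sigma/(2n)}.$$

*In particular, if $(s-1)n<4s(s+1)$, then*

$$\epsilon_N^{\rm sdp}\asymp N^{-4s/n},\qquad\delta_N^{\rm sdp}\asymp N^{-2s/n}.$$

*Proof.* a) Every term of $F-F_0$ carries a factor $h^l$ with $l\ge1$. Lemmas 5.2 and 5.3 therefore give

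$$(c-Ch-Ch^\omega)\|e\|^2\sqsubseteq D_F.$$

For small $h$, Lemma 4.3 applies with $\mu=c/2$. Call the resulting function $\tilde{\mathcal I}$. It is finite only where $\int u=1$.

b) Let $V\in\mathcal V$. By (1.1), $\frac14\mathcal I'(u_V)e+\int Ve=0$ whenever $\int e=0$. On the segment from $u_V$ to $w_V$,

$$0\le\mathcal I''(u)[e,e]=2\int u^{-1}|\nabla e-e\nabla u/u|^2\le C\|e\|^2.$$

Hence (5.2) and Lemma 5.1 give

$$\Big|\tfrac14F(w_V)+\int Vw_V-E(V)\Big|\le Ch^\sigma,\tag{5.11}$$

and $|\frac14F'(w_V)e+\int Ve|\le Ch^{2s}\|e\|$ for $e\in S^0$. Insert these bounds in (4.1) with $w=w_V$. By Young's inequality, (5.2), and $\sigma\le4s$,

$$\tfrac14\tilde{\mathcal I}(u)+\int Vu\ge E(V)+c\|u-u_V\|^2-Ch^\sigma\qquad(u\in S).\tag{5.12}$$

Put

$$\tilde E(V)=\inf_{u\in S}\Big(\tfrac14\tilde{\mathcal I}(u)+\int Vu\Big).$$

Since $\tilde{\mathcal I}(w_V)=F(w_V)$, (5.11) and (5.12) show that $|\tilde E-E|\le Ch^\sigma$ on $\mathcal V$. Minimizing sequences are bounded. Any limit point $\tilde u_V$ satisfies (1.3) and $\|\tilde u_V-u_V\|\le Ch^{\sigma/2}$.

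c) The number $\tilde E(V)$ is the value of a semidefinite program of size $O(h^{-n})$, with fixed feasible set and objective affine in $V$. It is finite for all $V\in L^\infty$ by (4.1).

Restrict the variables to the affine hull of the feasible set, and compress the matrix to its range at a relative interior point. Slater's condition then holds, so the dual program has the same value. The dual constraints say that a matrix is positive semidefinite and solves a fixed linear system with right side affine in $V$. The system is solvable for every $V$. Parametrizing its solutions affinely gives the form (1.2) on any $\mathcal W$.

To meet a prescribed size, take the smallest admissible $h$ for which the program fits. Bounded sizes are covered by the model $\tilde E(V)=\int V$. Finally, if $(s-1)n<4s(s+1)$, then $\theta=(s-1)/(2s)$ satisfies (5.1) and gives $\sigma=4s$. Theorem 3.3 supplies the matching lower bounds. □

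The function $\tilde{\mathcal I}$ depends on neither the weights nor the data. It can be used directly in the penalty program of [14, sect. 4]. Write $Au=(\int a_ku)_{k\le m}$, and let $\|A\|$ be the norm of $A:H^1\to\mathbb R^m$.

**COROLLARY 5.5.** *Let $(s-1)n<4s(s+1)$ and $\theta=(s-1)/(2s)$. For $\gamma>0$, let $\bar u$ minimize $\mathcal I(u)+\frac\gamma2|Au-b|^2$ over probability densities. Suppose that $V=\frac\gamma4\sum_k(A\bar u-b)_ka_k$ lies in $\mathcal V$. Replacing $\mathcal I$ by $\tilde{\mathcal I}$ gives a semidefinite program of size $O(h^{-n})$, independently of $m$. Every $\tilde u$ whose objective value is within $h^{4s}$ of the infimum satisfies*

$$\|\tilde u-\bar u\|\le C(1+\gamma\|A\|^2)^{1/2}h^{2s}.$$

*Proof.* The data term is a convex quadratic function on $S$, so Example 1.1 gives the size. The optimality condition for $\bar u$ says that $\bar u=u_V$. Up to a constant, the data term equals $4\int Vu+\frac\gamma2|A(u-\bar u)|^2$. Compare $\tilde u$ with $w_V$, using (5.2), (5.11), and (5.12). □

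*Remark.* Size is the usual measure of a semidefinite formulation, and it is the parameter of the standard barrier [13]. Our program has on the order of $N^2$ scalar variables, and we make no claim about the arithmetic cost of assembling or solving it.

## 6. High dimensions.

The restriction on $n$ arose from the cubic terms. We now show that they are a real obstruction. The proof compares two product measures with the same first two moments, in the manner of Lindeberg; see [3], and [2] for matrix pencils. To allow auxiliary variables, we control third derivatives by self-concordance [13].

**LEMMA 6.1.** *Let $d\ge4$, $0<\eta\le1$, and $f(\xi)=\sum_{j=1}^d(\xi_j^2+\eta\xi_j^3)$. Let $g(\xi)=\inf_y\{\ell(\xi,y):\mathcal A(\xi,y)\succeq0\}$, with $\ell,\mathcal A$ affine and $\mathcal A$ of size $N$. If $|g-f|<\epsilon$ on $[-1,1]^d$, then, with absolute constants,*

$$\epsilon\ge c\eta d-C\eta^{-2}N\log d.$$

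*Proof.* a) We first smooth $g$. We may assume $\epsilon\le d/4$. Choose nearly optimal points above the nodes of a fine grid and take convex combinations. This yields an $M$ such that above each $\xi\in[-1,1]^d$ there is a feasible $z(\xi)=(\xi,y)$ with

$$|z(\xi)|<M,\qquad\ell(z(\xi))\le f(\xi)+2\epsilon<3d.$$

Restrict to the affine hull of the feasible set, and compress $\mathcal A$ so that it is positive definite on the relative interior. On the domain $\mathcal D=\{\mathcal A\succ0,\ |z|<M,\ \ell<3d\}$ put

$$\Psi(z)=-\log\det\mathcal A(z)-\log(M^2-|z|^2)-\log(3d-\ell(z))+\text{const}.$$

The points $z(\xi)$ lie in the closure of $\mathcal D$, so the projection of $\mathcal D$ contains $(-1,1)^d$. The function $\Psi$ has compact sublevel sets and positive definite Hessian. It satisfies $|\Psi'''|\le2(\Psi'')^{3/2}$ along every line [13]. Choose the constant so that its minimum above $[-\frac12,\frac12]^d$ is $0$, attained at $z^*=(\xi^*,y^*)$.

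Set $\beta=(512/\eta)^2$ and

$$G(\xi)=\min_y\{\ell(\xi,y)+\beta\Psi(\xi,y)\}.$$

Along a line in $\xi$, let $\dot z$ be the derivative of the minimizing point. Differentiating the optimality condition gives $G''=\beta\Psi''[\dot z,\dot z]$ and $G'''=\beta\Psi'''[\dot z,\dot z,\dot z]$. Thus, along every line,

$$G''>0,\qquad|G'''|\le2\beta^{-1/2}(G'')^{3/2}.\tag{6.1}$$

On $[-\frac12,\frac12]^d$ we have $G\ge g\ge f-\epsilon$. For an upper bound write $\xi=(1-\frac1d)\xi'+\frac1d\xi^*$, so that $\|\xi'-\xi\|_\infty\le2/d$. At the point $(1-\frac1d)z(\xi')+\frac1dz^*$ we have $\ell\le f(\xi)+2\epsilon+13$. There, each of $\mathcal A$, $M^2-|z|^2$, and $3d-\ell$ is at least $1/d$ times its value at $z^*$. Therefore

$$|G-f|\le\epsilon':=2\epsilon+13+\beta(N+2)\log d\qquad\text{on }[-\tfrac12,\tfrac12]^d.\tag{6.2}$$

b) Next we bound the large partial derivatives. For $\xi\in[-\frac38,\frac38]^d$ let $b_j(\xi)=|\partial_jG(\xi)|$ if this exceeds $4$, and $b_j(\xi)=0$ otherwise. Move each coordinate with $b_j>0$ by $\frac18\operatorname{sign}\partial_jG$. By convexity $G$ increases by at least $\frac18\sum b_j$. Since $|\partial_jf|\le2$ on the half cube, $f$ increases by at most $\frac1{16}\sum b_j$. So (6.2) gives

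$$\sum_jb_j(\xi)\le32\epsilon'.\tag{6.3}$$

c) Fix all coordinates except the $j$th. Let $\varphi$ be the resulting restriction of $G$ to $[-\frac38,\frac38]$, and let $b_j^\pm$ be the values of $b_j$ at the endpoints. Put

$$\Delta_j^3G=-\varphi(-\tfrac38)+3\varphi(-\tfrac18)-3\varphi(\tfrac18)+\varphi(\tfrac38),\qquad a=\varphi'(\tfrac38)-\varphi'(-\tfrac38).$$

If $a>16$, convexity gives $|\Delta_j^3G|\le a\le2(b_j^++b_j^-)$.

If $a\le16$, then $\varphi''\le25$ somewhere. By (6.1), $(\varphi'')^{-1/2}$ has Lipschitz constant $\beta^{-1/2}\le1/10$. Hence $\varphi''\le100$ and $|\varphi'''|\le2000\beta^{-1/2}$ throughout. In both cases

$$|\Delta_j^3G|\le32\beta^{-1/2}+2(b_j^++b_j^-).\tag{6.4}$$

d) For $0\le t\le1$, let the $\xi_j$ be independent, taking the values $-\frac38,-\frac18,\frac18,\frac38$ with probabilities

$$\tfrac14(1,1,1,1)+\tfrac t{16}(-1,3,-3,1).$$

Then $\frac d{dt}\mathbb E_tG=\frac1{16}\sum_j\mathbb E_t\Delta_j^3G$. Each endpoint has probability at least $3/16$, so $\mathbb E_t(b_j^++b_j^-)\le\frac{16}3\mathbb E_tb_j$. By (6.3) and (6.4),

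$$|\mathbb E_1G-\mathbb E_0G|\le2d\beta^{-1/2}+22\epsilon'.$$

On the other hand, $\mathbb E_1f-\mathbb E_0f=3\eta d/512$. With (6.2) and the choice of $\beta$, this gives $\eta d/512\le24\epsilon'$, which is the claim. □

**THEOREM 6.2.** *Let $s\ge2$ and $n>3s+3$. Then, for $N\ge2$,*

$$c\,(N\log N)^{-(3s+1)/(n-3s-3)}\le\epsilon_N^{\rm sdp}\le CN^{-(3s+1)/n}.$$

*In particular, $N^{4s/n}\epsilon_N^{\rm sdp}\to\infty$ if $(s-1)n>12s(s+1)$.*

*Proof.* The upper bound is Theorem 5.4 with $\theta=0$. For the lower bound, take any model on $\mathcal W_k$ and apply Lemma 6.1 to $g(\xi)=-d\tilde E(V_\xi)/\kappa$. By Lemma 2.1, for all large $k$,

$$\epsilon_N^{\rm sdp}\ge ck^{-3s-1}-Ck^{2-n}N\log k-Ck^{-4s}.$$

Choose $k=\lceil(C_1N\log N)^{1/(n-3s-3)}\rceil$ with $C_1$ large. Since $4s>3s+1$, the first term dominates the other two.

Finally, $(3s+1)/(n-3s-3)<4s/n$ is equivalent to $(s-1)n>12s(s+1)$. □

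*Remark.* In terms of $h=N^{-1/n}$, the best exponent for eigenvalue models is $2s$ in every dimension. For semidefinite models it is $4s$ in low dimensions, and its upper and lower bounds both tend to $3s+1$ as $n\to\infty$. For $s=2$, for example, the rate $h^8$ is attainable if $n\le23$ and unattainable if $n\ge73$.

## REFERENCES

[1] J. M. Borwein, A. S. Lewis, and D. Noll, *Maximum entropy reconstruction using derivative information I: Fisher information and convex duality*, Math. Oper. Res., 21 (1996), pp. 442–468.

[2] T. Brailovskaya and R. van Handel, *Universality and sharp matrix concentration inequalities*, Geom. Funct. Anal., 34 (2024), pp. 1734–1838.

[3] S. Chatterjee, *A generalization of the Lindeberg principle*, Ann. Probab., 34 (2006), pp. 2061–2076.

[4] A. Cohen and R. DeVore, *Approximation of high-dimensional parametric PDEs*, Acta Numer., 24 (2015), pp. 1–159.

[5] P. Cook, *Parametric Matrix Models for Emulation in Nuclear and Many-Body Physics*, arXiv:2608.12837, 2026.

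[6] C. de Boor and G. J. Fix, *Spline approximation by quasiinterpolants*, J. Approx. Theory, 8 (1973), pp. 19–45.

[7] T. Figiel, J. Lindenstrauss, and V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977), pp. 53–94.

[8] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer-Verlag, Berlin, 1983.

[9] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[10] J. W. Helton and J. Nie, *Semidefinite representation of convex sets*, Math. Program., 122 (2010), pp. 21–64.

[11] M. Kummer, *Two results on the size of spectrahedral descriptions*, SIAM J. Optim., 26 (2016), pp. 589–601.

[12] G. Li and K. Shu, *Bounds on the Semidefinite Programming Complexity of the Euclidean Ball*, arXiv:2609.21089, 2026.

[13] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

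[14] D. Noll, *Reconstruction with noisy data: An approach via eigenvalue optimization*, SIAM J. Optim., 8 (1998), pp. 82–104.

[15] A. Pinkus, *n-Widths in Approximation Theory*, Springer-Verlag, Berlin, 1985.

[16] B. Stamm and Z. Zeng, *Model Order Reduction for Parametric Hermitian Eigenvalue Problems: Local High-Order Approximation with Taylor-Reduced Basis Method*, arXiv:2603.14620, 2026.

[17] V. Strassen, *Relative bilinear complexity and matrix multiplication*, J. Reine Angew. Math., 375/376 (1987), pp. 406–443.

[18] R. R. Thomas, *Spectrahedral lifts of convex sets*, in Proc. International Congress of Mathematicians (Rio de Janeiro, 2018), World Scientific, 2018, pp. 3819–3842.
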